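# A Classification of Scale-Invariant Lipschitz Step-Size Rules for Linear Split Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filali, Dilshad, Alyasi and Akram gave a weak convergence theorem for an inertial method that takes two successive steps, each with its own self-adaptive step size. We ask whether other formulas for these step sizes would give strong convergence on linear problems. We settle the question for all rules that are positive, locally Lipschitz, scale-invariant functions of the three residual norms. No such rule works on all linear problems. If the two steps are taken in parallel, a rule satisfying a descent inequality works if and only if the ratio of its two step sizes is constant. For the rule of Filali et al., any noncompact linear operator (the identity included) and any inertial bound below one, a single linear problem defeats all admissible parameter sequences. This disproves two of their corollaries.

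**Keywords:** split variational inclusion; self-adaptive step size; inertial algorithms; weak convergence; strong convergence

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] was extended to monotone operators by Moudafi [2] and by Byrne et al. [3]. Let $A_1,A_2$ be maximal monotone operators on real Hilbert spaces $X_1,X_2$, and let $B:X_1\to X_2$ be bounded and linear. The split variational inclusion problem is:

$$\text{find } x\in X_1 \text{ such that } 0\in A_1x \text{ and } 0\in A_2(Bx). \tag{1}$$

We write $\Lambda$ for its solution set, and we call the problem *linear* if the graphs of $A_1,A_2$ are linear subspaces. For fixed $\mu_1,\mu_2>0$, put

$$G=I-(I+\mu_1A_1)^{-1},\qquad H=I-(I+\mu_2A_2)^{-1},\qquad M=B^*HB.$$

The method of [3] is $x_{n+1}=(I-G)(I-\rho M)x_n$ with $0<\rho<2/\|B\|^2$. To avoid $\|B\|$, López et al. [4] computed the step size for split feasibility from the current residuals; see [5,6] for related rules. Filali et al. [7] combined this idea with the inertia of Alvarez and Attouch [8]:

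$$v_n=x_n+\phi_n(x_n-x_{n-1}),\qquad u_n=v_n-\sigma_nGv_n,\qquad x_{n+1}=u_n-\rho_nMu_n, \tag{2}$$

$$\sigma_n=\frac{\tau_n\|Gv_n\|^2}{\|Gv_n\|^2+\|Mv_n\|^2},\qquad \rho_n=\frac{\tau_n\|HBu_n\|^2}{\|Gu_n\|^2+\|Mu_n\|^2}. \tag{3}$$

Their parameters satisfy $\inf\tau_n(2-\tau_n)>0$, $\phi_n\le\phi<1$ and $\sum\phi_n\|x_n-x_{n-1}\|<\infty$. Theorem 1 of [7] asserts weak convergence. Theorem 2 of [7] asserts strong convergence when the last step is replaced by

$$x_{n+1}=(1-\zeta_n-\xi_n)u_n+\zeta_nF(u_n-\rho_nMu_n), \tag{4}$$

where $F$ is nonexpansive and, among other conditions, $\sum\xi_n=\infty$. Corollaries 2 and 3 of [7] claim strong convergence without the term $\xi_n$, for a scheme that equals (2)–(3) when $F=I$.

For nonlinear problems, unanchored methods are known to fail in norm [9,10]; recent examples concern Cesàro means [11] and Douglas–Rachford splitting [12]. Linear problems behave better. The powers of a linear averaged operator converge strongly [13], and hence so does the method of [3]. This theorem was extended to variable relaxation in [14,15], and a related result for splitting methods is given in [16]. The closest negative results that we know are those of Paszkiewicz, Kopecká and Müller [17–19], where products of orthogonal projections diverge in norm. There, however, the order of the projections is chosen by an adversary, whereas a self-adaptive method chooses its own steps.

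It is therefore natural to hope that (3), or some better formula, gives strong convergence on linear problems. We consider all positive, locally Lipschitz, scale-invariant functions of $\|Gx\|,\|Mx\|,\|HBx\|$ and prove the following.

* If the ratio of the two formulas is not constant, norm convergence fails on a linear problem, whether the two steps are sequential or parallel. For each $\phi<1$, one problem serves for all inertial parameters in $[0,\phi]$ and all nonsummable relaxation parameters in $(0,2)$ (Theorem 1).
* If the ratio is constant but the formulas are not, the sequential method still fails, for each constant relaxation parameter and without inertia (Theorem 2).
* If the ratio is constant and a descent inequality holds, the parallel method converges strongly on every linear problem under the parameter conditions of [7] (Theorem 3).

A fixed pair of step sizes fails when $\|B\|$ is large. Thus no formula in this class can upgrade (2) to a strongly convergent method, even for linear problems.

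Section 2 contains three general lemmas, and Section 3 defines the rules and algorithms. Section 4 proves the main results. Section 5 describes the example with $B=I$.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\operatorname{sp}_{\rm ess}$ for the essential spectrum, and $\alpha^\pm=\max\{\pm\alpha,0\}$. We regard $\mathbb C$ as a real Euclidean plane.

**Definition 1.** *A linear operator $L$ is $K$-cocoercive if $\langle Lx,x\rangle\ge K\|Lx\|^2$ for all $x$.*

In a linear problem, $G$ and $H$ are linear and $1$-cocoercive [20]. Hence

$$\langle Gx,x\rangle\ge\|Gx\|^2,\qquad \langle Mx,x\rangle\ge\|HBx\|^2,\qquad \Lambda=\ker G\cap\ker M. \tag{5}$$

The first lemma handles inertia. The weights $\gamma_n$ in it are those of Attouch and Cabot [21].

**Lemma 1.** *Let $0\le\phi_n\le\phi<1$, $\beta=1/(1-\phi)$, $K=3\beta^5$ and*
$$\gamma_n=1+\phi_{n+1}+\phi_{n+1}\phi_{n+2}+\cdots\in[1,\beta].$$
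*Let $L_n$ be linear operators on a real inner product space such that*
$$\langle L_nx,x\rangle\ge K\|L_nx\|^2+\alpha_n\|x\|^2,\qquad|\alpha_n|\le1. \tag{6}$$
*Let $x_0=x_1$, $v_n=x_n+\phi_n(x_n-x_{n-1})$ and $x_{n+1}=v_n-L_nv_n+e_n$. The following estimates hold with $C=C(\phi)$ and use (6) only for indices below $n$.*

*(i) If all $e_m=0$, then $\|x_n\|+\|v_n\|\le C\|x_1\|\exp\sum_{m<n}(C\alpha_m^--\alpha_m^+/C)$.*

*(ii) If $x_1=0$ and all $\alpha_m=0$, then $\|x_n\|+\|v_n\|\le C\sum_{m<n}\|e_m\|$.*

*(iii) If all $e_m$ and $\alpha_m$ vanish, then every sequence $\{\psi_m\}$ with $\psi_1=x_1$ satisfies*
$$\|x_n-\psi_n\|+\|v_n-\psi_n\|\le C\sum_{m<n}\|\psi_{m+1}-\psi_m+\gamma_mL_m\psi_m\|+C\Big(\sum_{m<n}\|L_m\psi_m\|^2\Big)^{1/2}.$$

**Proof.** Put $d_n=x_n-x_{n-1}$, $z_n=x_n+\phi_n\gamma_nd_n$ and $\kappa_n=\phi_n(\gamma_n-1)\in[0,\beta]$. Since $\gamma_n=1+\phi_{n+1}\gamma_{n+1}$,
$$v_n=z_n-\kappa_nd_n,\qquad z_{n+1}=z_n-\gamma_n(L_nv_n-e_n),\qquad d_{n+1}=\phi_nd_n-L_nv_n+e_n.$$
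For arbitrary $z,d,f$ and $w=z-\kappa_nd$, we have
$$\|\phi_nd-L_nw-f\|^2\le(1-1/\beta)\|d\|^2+2\beta\|L_nw\|^2+2\beta\|f\|^2,$$
$$2\gamma_n\kappa_n|\langle L_nw,d\rangle|\le\|d\|^2/(2\beta)+2\beta^5\|L_nw\|^2.$$
Expanding the first square below and using (6), we obtain
$$\|z-\gamma_nL_nw\|^2+\|\phi_nd-L_nw-f\|^2\le\|z\|^2+\|d\|^2-\frac{\|d\|^2}{2\beta}-2\gamma_n\alpha_n\|w\|^2+2\beta\|f\|^2. \tag{7}$$

Let $E_n^2=\|z_n\|^2+\|d_n\|^2$. This is comparable to $\|v_n\|^2+\|d_n\|^2$, and $\|x_n\|\le CE_n$. With $f=0$, (7) gives $E_{n+1}^2\le(1+C\alpha_n^--\alpha_n^+/C)E_n^2$ in case (i), and $E_{n+1}\le E_n+2\beta\|e_n\|$ in case (ii).

For (iii), replace $z_n$ by $z_n-\psi_n$ in $E_n$ and take $f=L_n\psi_n$. Then $E_1=0$ and
$$E_{n+1}\le(E_n^2+2\beta\|L_n\psi_n\|^2)^{1/2}+\|\psi_{n+1}-\psi_n+\gamma_nL_n\psi_n\|.$$
Induction completes the proof. □

**Lemma 2.** *Let $K\ge1$, let $F_1,F_2$ be $8K$-cocoercive, and let $\chi$ be an orthogonal projection. Put $\tilde F_i=F_i+\alpha_i\chi$ with $|\alpha_i|\le1$. If $L=\tilde F_1+\tilde F_2$ or $L=\tilde F_1+\tilde F_2(I-\tilde F_1)$, then*
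$$\langle Lx,x\rangle\ge K\|Lx\|^2+(\alpha_1+\alpha_2)\|\chi x\|^2-76K(\alpha_1^2+\alpha_2^2)\|x\|^2.$$

**Proof.** Write $Lx=p+q$, where $p=\tilde F_1x$, $q=\tilde F_2y$ and $y\in\{x,x-p\}$. Then $\|y\|\le3\|x\|$. Since $\|p\|^2\le2\|F_1x\|^2+2\alpha_1^2\|x\|^2$,
$$\langle p,x\rangle\ge4K\|p\|^2+\alpha_1\|\chi x\|^2-8K\alpha_1^2\|x\|^2.$$
The analogous bound holds for $\langle q,y\rangle$. Moreover,
$$|\langle q,x-y\rangle|\le\tfrac12(\|p\|^2+\|q\|^2),\qquad|\alpha_2|\,\big|\|\chi y\|^2-\|\chi x\|^2\big|\le\|p\|^2+4\alpha_2^2\|x\|^2.$$
Add these estimates and use $\|Lx\|^2\le2\|p\|^2+2\|q\|^2$. □

**Lemma 3.** *Let $B:X_1\to X_2$ be bounded, and let $Z$ be a Hilbert space with orthonormal basis $\{e_j\}_{j\ge1}$. Let $d_j\ge d>0$ satisfy $d_j^2\in\operatorname{sp}_{\rm ess}(BB^*)$, and let $0<\varepsilon_j\le1/2$. Suppose that $G_0,M_0$ are $\max\{2,8/d^2\}$-cocoercive on $Z$ and that $G_0$ is injective. Then $Z$ can be identified with a subspace of $X_1$, and there are bounded linear monotone $A_1,A_2$ with $\Lambda=\{0\}$, such that for $x\in Z$*
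$$Gx=G_0x,\qquad Mx=M_0x,\qquad\|HBx\|^2=\sum_j\tilde d_j^{-2}\langle M_0x,e_j\rangle^2,$$
*where $|\tilde d_j/d_j-1|\le\varepsilon_j$.*

**Proof.** The spectral subspace of $BB^*$ for $[(1-\varepsilon_j)^2d_j^2,(1+\varepsilon_j)^2d_j^2]$ is infinite-dimensional. Choose in it a unit vector $y_j$ orthogonal to $y_i$ and $BB^*y_i$ for all $i<j$. The vectors $B^*y_j$ are pairwise orthogonal, and their norms $\tilde d_j$ satisfy the stated bound.

Identify $e_j$ with $B^*y_j/\tilde d_j$, and define $V:Z\to X_2$ by $Ve_j=y_j/\tilde d_j$. Then $\|V\|\le2/d$ and $B^*Vx=V^*Bx=x$ for $x\in Z$. Put $H=VM_0V^*$, and put $G=G_0\oplus\frac12I$ on $Z\oplus Z^\perp$. Both operators are $2$-cocoercive, so their norms are at most $1/2$. The operators $A_1=\mu_1^{-1}G(I-G)^{-1}$ and $A_2=\mu_2^{-1}H(I-H)^{-1}$ are bounded and monotone, hence maximal monotone, and have the required properties. □

## 3. Inertial Iterative Methods

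Put $O=(0,\infty)^3$ and
$$r(x)=\big(\|Gx\|^2,\|Mx\|^2,\|HBx\|^2\big).$$

**Definition 2.** *A rule is a pair of functions $S,P:[0,\infty)^3\to[0,\infty)$ that are invariant under $r\mapsto tr$ for $t>0$, and are positive and locally Lipschitz on $O$. The rule is called*

*(i) constant, if $S$ and $P$ are constant on $O$;*

*(ii) proportional, if $P/S$ is constant on $O$;*

*(iii) safe, if the descent inequality $(S\sqrt a+P\sqrt b)^2\le Sa+Pc$ holds at every $r=(a,b,c)$.*

In both algorithms, $x_0,x_1\in X_1$, $\tau_n\in(0,2)$, $0\le\phi_n\le\phi<1$ and
$$v_n=x_n+\phi_n(x_n-x_{n-1}),\qquad\sigma_n=\tau_nS(r(v_n)),\qquad u_n=v_n-\sigma_nGv_n.$$

**Algorithm 1** (sequential)**.** *Compute $\rho_n=\tau_nP(r(u_n))$ and $x_{n+1}=u_n-\rho_nMu_n$.*

**Algorithm 2** (parallel)**.** *Compute $\rho_n=\tau_nP(r(v_n))$ and $x_{n+1}=u_n-\rho_nMv_n$.*

**Remark 1.** *Scheme (2)–(3) is Algorithm 1 with $S=a/(a+b)$ and $P=c/(a+b)$, where a fraction with zero denominator is read as $0$. This rule is safe by the Cauchy–Schwarz inequality, but it is not proportional. Neither is the rule $S=1$, $P=c/b$, modeled on [4,5], proportional. The rule $S=P=(a+c)/(2(a+b))$, a variant of the common step size in [6], is safe and proportional.*

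**Remark 2.** *Call $r^0,r^1\in O$ a switching pair if the values $\lambda_i=(P/S)(r^i)$ satisfy $\lambda_0<\lambda_1$, and $\lambda_0\le P/S\le\lambda_1$ on the segment $[r^0,r^1]$. Every nonproportional rule has such a pair: minimize and maximize $P/S$ on a segment where it is not constant.*

**Remark 3.** *On a linear problem, any fixed run of Algorithm 1 or 2 is a linear recursion*
$$x_{n+1}=v_n-L_nv_n,\qquad L_n=\sigma_nG+\rho_nM(I-\sigma_nG)\quad\text{or}\quad L_n=\sigma_nG+\rho_nM, \tag{8}$$
*respectively. Thus Lemma 1 can be used even when the parameters were chosen from the iterates.*

## 4. Main Results

Our examples are orthogonal sums of two parts. The *traveling part* tends weakly to zero with almost no loss of norm, provided that $\rho_n/\sigma_n$ alternates between two values on a given schedule. The *clock* has very small norm but supplies almost all of the residuals, and so forces the rule to follow that schedule.

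Fix $\phi<1$, $D\ge1$ and $0<\lambda_0<\lambda_1$, and write $\lambda_k=\lambda_{k\bmod2}$. Put
$$T_k=2^{k^2},\quad\ell_k=2^{4k},\quad\omega_k=\frac k{T_k},\quad\nu_k=\ell_k\omega_k,\quad s_k=\frac{k^3}{\ell_k},\quad\eta_k=\frac1{k\sqrt{T_k}}.$$
The construction uses the indices $k\ge N$, where $N$ is chosen last and is sufficiently large. Constants $C$, and those in $O(\cdot)$, may depend on the fixed data. They do not depend on $N$, $k$, $n$ or the parameter sequences.

Let $\tau_n\in(0,2)$ with $\sum\tau_n=\infty$, and put $t_n=\sum_{m<n}\tau_m$. Define the phases $J_k$ and their parts $Q_k\subset J_k$ by
$$J_N=\{n:t_n<T_N\},\qquad J_k=\{n:T_{k-1}\le t_n<T_k\}\quad(k>N),$$
$$Q_k=\{n:k^5T_{k-1}\le t_n<T_k\}\quad(k\ge N).$$
The schedule is the following condition.

**(H$_n$)** We have $\tau_n/D\le\sigma_n,\rho_n\le D\tau_n$, and there is $\bar\lambda_n\in[\lambda_0,\lambda_1]$ such that
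$$|\rho_n/\sigma_n-\bar\lambda_n|\le D(1+t_n)^{-1/4},\qquad|\bar\lambda_n-\lambda_k|\le2^{-5k/2}\ \text{ if }n\in Q_k.$$

We now define the traveling part. For $\theta\in\mathbb R$, let $f_k^\theta\in\ell^2(\mathbb Z)$ be given by
$$f_k^\theta(j)=\sqrt{\frac8{3\ell_k}}\,\sin^2\!\big(\pi(j/\ell_k-\theta)\big)\quad\text{if }\theta-1<j/\ell_k<\theta,$$
and by $0$ otherwise. This is a unit vector, and its translate by one site is $f_k^{\theta+1/\ell_k}$. The derivative $\partial_\theta f_k^\theta$ is bounded and Lipschitz in $\theta$, uniformly in $k$.

Let $\mathcal E$ be the Hilbert space spanned by the tensors $\bigotimes_{k\ge N}g_k$, where $g_k\in\ell^2(\mathbb Z)$ and $g_k=f_k^0$ for all but finitely many $k$. We use three families of operators on $\mathcal E$:

* $Y_k$ is multiplication by the $k$th integer coordinate;
* $U_k$ translates the $k$th factor by $(-1)^k$;
* $\chi_k$ is the orthogonal projection that multiplies the $i$th factor by $1_{(-\infty,\ell_i]}$ for every $i>k$.

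The projections $\chi_k$ increase strongly to $I$, and $\chi_k$ commutes with $U_k$. Put
$$G_k=\lambda_{k+1}\nu_k(I-U_k)\chi_k,\quad M_k=\nu_k(I-U_k^*)\chi_k,\quad G^\circ=\sum_{k\ge N}G_k,\quad M^\circ=\sum_{k\ge N}M_k. \tag{9}$$
The terms $G_k$ and $M_k$ move the $k$th coordinate in opposite directions, and the two motions cancel when $\rho_n/\sigma_n=\lambda_{k+1}$. Once the $k$th coordinate exceeds $\ell_k$, all earlier terms are switched off.

**Lemma 4.** *The operators $G^\circ,M^\circ$ are $(C\nu_N)^{-1}$-cocoercive, and $G^\circ$ is injective. Let $x_n,v_n$ follow either recursion (8) for these operators, with $x_0=x_1=f:=\bigotimes f_k^0$.*

*(i) If $n\in J_k$ and* (H$_m$) *holds for all $m<n$, then $\|G^\circ v_n\|+\|M^\circ v_n\|\le C\nu_{k-1}$.*

*(ii) If* (H$_m$) *holds for all $m$, then $x_n\rightharpoonup0$ and $\big|\|x_n\|-1\big|\le C2^{-N/4}$ for all $n$. If also $\inf\tau_n>0$, then $\limsup_n\|n^{-1}\sum_{m\le n}x_m\|\ge1-C2^{-N/4}$.*

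**Proof.** *Step 1: cocoercivity.* We have
$$\langle(I-U_k^{\pm1})\chi_kx,x\rangle=\tfrac12\|(I-U_k^{\pm1})\chi_kx\|^2.$$
By Cauchy–Schwarz, a sum $\sum c_k(I-U_k^{\pm1})\chi_k$ with summable $c_k>0$ is therefore $(2\sum c_k)^{-1}$-cocoercive. This remains true if one $\chi_k$ is replaced by $I$. For large $N$, Lemma 2 thus applies to all the sums used below.

If $G^\circ x=0$, then $U_k\chi_kx=\chi_kx$ for every $k$. A bilateral shift has no nonzero fixed vector, so $\chi_kx=0$ for every $k$, and $x=0$.

*Step 2: the drift.* Put $h_{k,m}=(-1)^k(\lambda_{k+1}\sigma_m-\rho_m)$. By (H$_m$),
$$h_{k,m}=\sigma_m|\lambda_{k+1}-\bar\lambda_m|+O\big(\tau_m(1+t_m)^{-1/4}\big).$$
Also, $\sum_{t_m<T}\tau_m(1+t_m)^{-1/4}\le CT^{3/4}$ for $T\ge1$. Whenever (H$_m$) holds on the range of summation, we obtain
$$\sum_{t_m<T}h_{k,m}^-\le CT^{3/4},\qquad\sum_{m\in Q_k}h_{k,m}\ge\frac{T_k}C,\qquad\sum_{m\in Q_k}|h_{k-1,m}|\le C2^{-5k/2}T_k. \tag{10}$$

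*Step 3: localization.* We conjugate by exponential weights, as in the Combes–Thomas method [22]. Let $W=e^{sY_k}$ with $s=\pm s_k$. We work on the invariant subspace of vectors with bounded support in the $k$th coordinate.

The operator $W$ commutes with $G_j,M_j$ for $j\ne k$. With $s'=(-1)^ks$,
$$WG_kW^{-1}=e^{s'}G_k+\lambda_{k+1}\nu_k(1-e^{s'})\chi_k,\qquad WM_kW^{-1}=e^{-s'}M_k+\nu_k(1-e^{-s'})\chi_k.$$
By Lemma 2, $\tilde L_m=WL_mW^{-1}$ satisfies
$$\langle\tilde L_mx,x\rangle\ge K\|\tilde L_mx\|^2-s\nu_kh_{k,m}\|\chi_kx\|^2-C\tau_m\nu_ks^2\|x\|^2. \tag{11}$$

Fix $k\ge N$ and $n\in J_{k+1}$, and assume (H$_m$) for $m<n$. First use (11) for a coordinate $i>k$, with $s=s_i$. We have $\|e^{s_iY_i}f\|\le1$ and $s_i\nu_iT_k=i^4T_k/T_i\le1$. Lemma 1(i) gives $\|e^{s_iY_i}v_m\|\le C$ when $t_m<T_k$. The same holds for $u_m=v_m-\sigma_mG^\circ v_m$, because the conjugate of $G^\circ$ is uniformly bounded. Hence
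$$\|(I-\chi_k)v_m\|+\|(I-\chi_k)u_m\|\le C\sum_{i>k}e^{-i^3}\le Ce^{-(k+1)^3}\qquad(t_m<T_k). \tag{12}$$

Define $\bar L_m$ by replacing $\chi_k$ with $I$ in $G_k,M_k$ when $t_m<T_k$, and put $\bar L_m=L_m$ otherwise. Let $\bar x_m,\bar v_m$ be the corresponding iterates, with the same scalars and initial points. By (12), $\|(\bar L_m-L_m)v_m\|\le C\tau_me^{-(k+1)^3}$ when $t_m<T_k$. Lemma 1(ii) yields
$$\|x_n-\bar x_n\|+\|v_n-\bar v_n\|\le CT_ke^{-(k+1)^3}\le Ce^{-k^3}.$$

Now take $W=e^{-s_kY_k}$. For $t_m<T_k$, inequality (11) holds for $\bar L_m$ with $I$ in place of $\chi_k$. Thus $W\bar L_mW^{-1}$ satisfies (6) with
$$\alpha_m=\begin{cases}s_k\nu_kh_{k,m}-C\tau_m\nu_ks_k^2,&t_m<T_k,\\-s_k\nu_kh_{k,m}^--C\tau_m\nu_ks_k^2,&t_m\ge T_k.\end{cases}$$
Here $s_k\nu_k=k^4/T_k$ and $\nu_ks_k^2T_{k+1}=k^72^{1-2k}$. By (10),
$$\sum_{m<n}\alpha_m^-\le C,\qquad\sum_{m<n}\alpha_m^+\ge k^4/C-C.$$
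Moreover, $\|Wf\|\le e^{k^3}$ and $\|\chi_{k-1}x\|\le e^{k^3}\|Wx\|$. Lemma 1(i) therefore gives
$$\|\chi_{k-1}x_n\|+\|\chi_{k-1}v_n\|\le Ce^{2k^3-k^4/C}+Ce^{-k^3}\le Ce^{-k^3}\qquad(n\in J_{k+1}). \tag{13}$$

For such $n$, the terms of (9) with index below $k$ contribute $O(e^{-k^3})$ to $G^\circ v_n$ and $M^\circ v_n$. The other terms contribute $O(\nu_k)$. This proves (i) on $J_{k+1}$. On $J_N$, it follows from $\|v_n\|\le C$.

*Step 4: an approximate trajectory.* Assume (H$_m$) for all $m$. Put $\theta_{k,1}=0$ and
$$\theta_{k,n+1}=\begin{cases}\theta_{k,n}+\gamma_n\omega_kh_{k,n},&n\in J_k\cup(J_{k+1}\setminus Q_{k+1}),\\\theta_{k,n},&\text{otherwise}.\end{cases}$$
Let $\psi_n=\bigotimes_kf_k^{\theta_{k,n}}$, a unit vector. For $n\in J_k$ we have three facts.

(a) For $i>k$, $\theta_{i,n}=0$. Hence $\chi_j\psi_n=\psi_n$ for $j\ge k$.

(b) If $k>N$, then (10) gives $\theta_{k-1,n}\ge(k-1)/C-C\ge3$. Hence all $G_j,M_j$ with $j\le k-2$ annihilate both $\psi_n$ and $G^\circ\psi_n$. Therefore
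$$\|L_n\psi_n\|\le C\tau_n\nu_{k-1},\qquad\|M^\circ G^\circ\psi_n\|\le C\nu_{k-1}^2.$$
These bounds are immediate when $k=N$.

(c) If $n\notin Q_k$, then $|\theta_{k,n}|\le C\omega_kk^5T_{k-1}\le1$. Hence $\chi_{k-1}\psi_n=\psi_n$.

Let $\partial_j$ denote differentiation in the parameter of the $j$th factor. Taylor's formula gives
$$(\sigma_nG_j+\rho_nM_j)\psi_n=-\omega_jh_{j,n}\chi_j\partial_j\psi_n+O(\tau_n\omega_j/\ell_j).$$
By (a) and (c), the first-order terms of $\psi_{n+1}-\psi_n$ cancel those of $\gamma_nL_n\psi_n$ for $j=k$, and also for $j=k-1$ when $n\notin Q_k$. The terms with $j>k$ are $O(\tau_n\omega_{k+1})$ in total. With (b), we obtain
$$\|\psi_{n+1}-\psi_n+\gamma_nL_n\psi_n\|\le C\tau_n\Big(\frac{\omega_{k-1}}{\ell_{k-1}}+\nu_{k-1}^2+\omega_{k+1}\Big)+C\omega_{k-1}|h_{k-1,n}|\,1_{Q_k}(n).$$
We have
$$\omega_{k-1}T_k\le k2^{2k},\qquad\nu_{k-1}^2T_k=2^{-k^2+O(k)},\qquad\omega_{k+1}T_k\le k2^{-2k}.$$
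By (10), the sum of the errors over $J_k$ is at most $Ck2^{-k/2}$. Also, $\sum_{n\in J_k}\|L_n\psi_n\|^2\le C\nu_{k-1}^2T_k$. Lemma 1(iii) now gives
$$\sup_n\|x_n-\psi_n\|\le C2^{-N/4}.$$
This proves the norm estimate. By (13), $\chi_jx_n\to0$ for each fixed $j$, so $x_n\rightharpoonup0$.

Finally, suppose $\inf\tau_n>0$, and let $n_k$ be the last index with $t_{n_k}\le T_k/k^2$. All but $o(n_k)$ of the indices $m\le n_k$ lie in $Q_k$. Along these indices only $\theta_{k,m}$ varies, and $|\theta_{k,m}|\le C/k$. Hence $\|n_k^{-1}\sum_{m\le n_k}\psi_m\|\to1$. □

The next lemma shows that the clock dominates the residuals.

**Lemma 5.** *Let $n\in J_k$, and let $w_j\ge0$, $j\ge N$, satisfy*
$$w_j\le CT_j^{-3/2}\exp\Big(-\frac{t_n}{CjT_j}\Big),\qquad w_k\ge T_k^{-3/2}/C. \tag{14}$$
*Put $w=\sum w_j$. Then $\nu_{k-1}^2+\sum\eta_jw_j\le T_k^{-1/3}w$. If $n\in Q_k$, then also $\sum_{j\ne k}w_j\le C2^{-3k}w$.*

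**Proof.** Both $\nu_{k-1}^2T_k^{3/2}$ and $\eta_{k-1}$ are $2^{-k^2/2+O(k)}$. For $N\le j\le k-2$ we have $t_n/(jT_j)\ge k^4$, so these $w_j$ sum to at most $Ce^{-k^4/C}$. This proves the first claim. If $n\in Q_k$, the same bound includes $j=k-1$, while $\sum_{j>k}w_j\le CT_{k+1}^{-3/2}\le C2^{-3k}w$. □

**Theorem 1.** *Let $(S,P)$ be a nonproportional rule with a switching pair $r^i=(a_i,b_i,c_i)$, $i=0,1$. Let $B$ be any bounded linear operator with $b_0/c_0,\ b_1/c_1\in\operatorname{sp}_{\rm ess}(BB^*)$. Fix $\phi\in[0,1)$ and $\varepsilon\in(0,1)$.*

*There are bounded linear monotone $A_1,A_2$ with $\Lambda=\{0\}$, and a point $x_0=x_1$, with the following property. For all $\phi_n\in[0,\phi]$ and all $\tau_n\in(0,2)$ with $\sum\tau_n=\infty$, both Algorithms 1 and 2 satisfy*
$$x_n\rightharpoonup0,\qquad1-\varepsilon\le\|x_n\|\le1+\varepsilon\quad\text{for all }n. \tag{15}$$
*If $\inf\tau_n>0$, the Cesàro means of $\{x_n\}$ do not converge strongly either.*

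*Given $C_0\ge0$, the data can be chosen so that these conclusions persist when $\rho_n$ is multiplied by any $\vartheta_n>0$ with $|\log\vartheta_n|\le C_0n^{-1/4}$.*

**Proof.** Take $\lambda_0,\lambda_1$ from Remark 2, and write $r^j=(a_j,b_j,c_j)=r^{j\bmod2}$. Fix a compact neighborhood $\mathcal U\subset O$ of $[r^0,r^1]$. Choose $D$ large in terms of $C_0$ and the upper and lower bounds of $S,P$ on $\mathcal U$.

*The data.* For $j\ge N$, choose complex numbers $g_j,m_j$ with
$$\operatorname{Re}g_j=\operatorname{Re}m_j=j\eta_j^2,\qquad|g_j|^2=a_j\eta_j^2,\qquad|m_j|^2=b_j\eta_j^2. \tag{16}$$
On $Z=\mathcal E\oplus\bigoplus_{j\ge N}\mathbb C$, put
$$G_0=G^\circ\oplus\bigoplus g_j,\qquad M_0=M^\circ\oplus\bigoplus m_j,\qquad x_0=x_1=f\oplus\big(T_j^{-3/4}/\eta_j\big)_{j\ge N}. \tag{17}$$
Both operators are $(N/C)$-cocoercive, and $G_0$ is injective. Apply Lemma 3 with $d^2=b_j/c_j$ and tolerance $\eta_j$ on the $j$th plane, and with $d^2=b_0/c_0$ and tolerance $1/2$ on $\mathcal E$. The iterates stay in $Z$.

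We prove (H$_n$) by induction. Assume (H$_m$) for $m<n$, and let $n\in J_k$.

*The clock.* Let $x_{j,n},v_{j,n}$ be the components in the $j$th plane. The numbers $g_j-j\eta_j^2/2$ and $m_j-j\eta_j^2/2$ act as $(j/C)$-cocoercive operators. Lemma 2 with $\chi=I$ gives (6) on this plane with $\alpha_m=\tau_m/(CjT_j)$. Hence
$$|x_{j,n}|+|v_{j,n}|\le C|x_{j,1}|\exp\big(-t_n/(CjT_j)\big). \tag{18}$$

On the $k$th plane, $L_m$ is a complex number with $|L_m|\le C\tau_m\eta_k$ and $|\operatorname{Re}L_m|\le C\tau_mk\eta_k^2$. Apply Lemma 1(iii) with $\psi_{m+1}=e^{-i\gamma_m\operatorname{Im}L_m}\psi_m$. Since $t_n<T_k$,
$$|v_{k,n}|\ge\big(1-Ck\eta_k^2T_k-C\eta_k\sqrt{T_k}\big)|x_{k,1}|\ge\tfrac12|x_{k,1}|.$$
Thus $w_j=\eta_j^2|v_{j,n}|^2$ satisfies (14).

*The step sizes.* The $j$th plane contributes $w_j(r^j+O(\eta_j))$ to $r(v_n)$. By Lemma 4(i), $\mathcal E$ contributes $O(\nu_{k-1}^2)$. Lemma 5 gives
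$$r(v_n)/w=\bar r_n+O(T_k^{-1/3}),\qquad\bar r_n:=\sum_jw_jr^j/w\in[r^0,r^1]. \tag{19}$$
In particular, $r(v_n)/w\in\mathcal U$, which gives the required bounds on $\sigma_n$.

Passing to $u_n$ multiplies the $j$th component by $1+O(\eta_j)$. The residuals on $\mathcal E$ remain $O(\nu_{k-1})$, since the component in $\mathcal E$ changes by $O(\nu_{k-1})$. So (19) also holds for $r(u_n)$. In either algorithm, $\rho_n$ therefore has the required bounds, and
$$\rho_n/\sigma_n=\vartheta_n\bar\lambda_n+O(T_k^{-1/3}),\qquad\bar\lambda_n:=(P/S)(\bar r_n)\in[\lambda_0,\lambda_1].$$
For large $N$, the error term is at most $(1+t_n)^{-1/4}$. Since $1+t_n\le2n$, the factor $\vartheta_n$ is covered by the choice of $D$. If $n\in Q_k$, Lemma 5 gives $|\bar\lambda_n-\lambda_k|\le C2^{-3k}\le2^{-5k/2}$. This proves (H$_n$).

By (18), the clock component tends to zero strongly, and its squared norm never exceeds $C\sum_{j\ge N}j^2T_j^{-1/2}$. Lemma 4(ii) completes the proof. □

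In Algorithm 1, the two formulas are evaluated at different points. This alone can make $\rho_n/\sigma_n$ alternate.

**Theorem 2.** *Let $(S,P)$ be proportional but not constant, and let $\tau\in(0,2)$ and $\varepsilon\in(0,1)$. There is a problem (1) on $X_1=X_2=\ell^2$, with bounded linear data and $\Lambda=\{0\}$, and there is a starting point, for which Algorithm 1 with $\tau_n=\tau$ and $\phi_n=0$ satisfies (15).*

**Proof.** Write $P=\lambda S$ on $O$. By Rademacher's theorem, $S$ has a nonzero gradient $(S_a,S_b,S_c)$ at some $r^*=(a,b,c)\in O$. Scale invariance gives
$$aS_a+bS_b+cS_c=0. \tag{20}$$
Choose $D$ with $1/D\le S,P\le D$ near $r^*$. Fix $\delta>0$ with $\delta\le1/(4D)$ and $1/(3\delta)\ge\max\{16,8c/b\}$. In this proof, constants may also depend on $\tau$ and $\delta$.

*A scalar model.* For $e\in\{1,2\}$, put $\Delta(z)=((1-z)^2,z^2,ez^2)$. For $\kappa\in[0,\kappa^*]$ and $z\in[0,1]$, define successively
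$$\begin{aligned}\sigma&=\tau S(r^*+\kappa\Delta(z)),&z'&=z+\delta\sigma(1-z),\\\rho&=\tau P(r^*+\kappa\Delta(z')),&\Phi(\kappa,z)&=(1-\delta\rho)z'.\end{aligned} \tag{21}$$
For small $\kappa^*$ these functions are Lipschitz. Moreover, $\Phi(\kappa,\cdot)$ maps $[0,1]$ into itself with Lipschitz constant at most $1-\delta\tau/D+C\kappa^*<1$. Its fixed point $z(\kappa)$ is therefore Lipschitz in $\kappa$. So is the value $\Gamma(\kappa)$ of $\rho/\sigma$ at $(\kappa,z(\kappa))$.

At $\kappa=0$, the fixed point satisfies $0<z<z'<1$, and these two numbers do not depend on $e$. Differentiability of $S$ at $r^*$ gives
$$\Gamma'(0)=\frac{\lambda(z'-z)}{S(r^*)}\Big[-(2-z-z')S_a+(z+z')(S_b+eS_c)\Big].$$
If this vanished for both values of $e$, then $S_c=0$ and $S_a$ would be a positive multiple of $S_b$. By (20), the gradient would vanish. So we can fix $e$ for which $\Gamma$ is not constant.

Let $\kappa_0,\kappa_1\in[0,\kappa^*]$ minimize and maximize $\Gamma$, with values $\lambda_0<\lambda_1$. Write $\kappa_j=\kappa_{j\bmod2}$.

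*The data.* Take $g_j,m_j$ as in (16), with $a_j=a$ and $b_j=b$. On $Z=\mathcal E\oplus\bigoplus_{j\ge N}\mathbb C^2$, let $G_0,M_0$ act as $G^\circ,M^\circ$ on $\mathcal E$. On the $j$th copy of $\mathbb C^2$, put
$$G_0(p,q)=\big(g_jp-\sqrt{\kappa_j}\,\eta_jq,\ \sqrt{\kappa_j}\,\eta_jp+\delta q\big),\qquad M_0(p,q)=(m_jp,\ \delta q).$$
Both have quadratic form $j\eta_j^2|p|^2+\delta|q|^2$, and both images have squared norm at most $C\eta_j^2|p|^2+3\delta^2|q|^2$. They are thus $1/(3\delta)$-cocoercive for large $N$, and $G_0$ is injective.

Take a diagonal $B$ with $b/c,\ 1/e\in\operatorname{sp}_{\rm ess}(BB^*)$. Apply Lemma 3 with $d^2=1/e$ on the $q$-coordinates and $d^2=b/c$ elsewhere, using the tolerances from Theorem 1.

Let $(p_{j,n},q_{j,n})$ be the clock components of $x_n=v_n$, and put
$$w_{j,n}=\eta_j^2|p_{j,n}|^2,\qquad w_n=\sum_jw_{j,n},\qquad\bar\kappa_n=\sum_jw_{j,n}\kappa_j/w_n.$$
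Start from $f$ on $\mathcal E$ and from
$$p_{j,1}=T_j^{-3/4}/\eta_j,\qquad z_1=z(\bar\kappa_1),\qquad q_{j,1}=-\sqrt{\kappa_j}\,\eta_jz_1p_{j,1}/\delta.$$
Using the actual step sizes, define $z_n'=z_n+\delta\sigma_n(1-z_n)$ and $z_{n+1}=(1-\delta\rho_n)z_n'$.

*The clock.* Suppose the step sizes so far lie in $[\tau/D,D\tau]$. Consider $y=q/p$ in the $j$th summand. While $y=O(\eta_j)$, the two half-steps act by
$$p\mapsto p\big(1-\sigma_ng_j+O(\eta_j^2)\big),\qquad y\mapsto(1-\delta\sigma_n)y-\sigma_n\sqrt{\kappa_j}\,\eta_j+O(\eta_j^2),$$
$$p\mapsto p(1-\rho_nm_j),\qquad y\mapsto(1-\delta\rho_n)y+O(\eta_j^2).$$
Let $z$ be the current value, $z_n$ or $z_n'$. At each half-step, the deviation $y+\sqrt{\kappa_j}\,\eta_jz/\delta$ is multiplied by a number in $[0,1-\delta\tau/D]$ and changed by $O(\eta_j^2)$. It starts at zero, so by induction it stays $O(\eta_j^2)$, and $y$ stays $O(\eta_j)$. Consequently,
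$$w_{j,n+1}=w_{j,n}\big(1-2(\sigma_n+\rho_n)j\eta_j^2+O(\eta_j^2)\big). \tag{22}$$
For large $N$, this implies (14). It also follows that the $j$th summand contributes $w_{j,n}(r^*+\kappa_j\Delta(z)+O(\eta_j))$ to the residual triple.

*The step sizes.* Assume (H$_m$) for $m<n$, and let $n\in J_k$. Lemmas 4(i) and 5 give
$$r(v_n)/w_n=r^*+\bar\kappa_n\Delta(z_n)+O(T_k^{-1/3}).$$
Thus $\sigma_n\in[\tau/D,D\tau]$. The same formula then holds for $u_n$ and $z_n'$, so $\rho_n\in[\tau/D,D\tau]$. It follows that $\sigma_n,z_n',\rho_n,z_{n+1}$ agree with (21), evaluated at $(\bar\kappa_n,z_n)$, up to $O(T_k^{-1/3})$. By (22) and Lemma 5, also $\bar\kappa_{n+1}-\bar\kappa_n=O(T_k^{-1/3})$.

These estimates hold at all earlier indices as well, and $T_k^{-1/3}\le CT_N^{-1/12}n^{-1/4}$. Since $\Phi$ is a uniform contraction in $z$, the errors $E_m=|z_m-z(\bar\kappa_m)|$ satisfy
$$E_1=0,\qquad E_{m+1}\le(1-1/C)E_m+CT_N^{-1/12}m^{-1/4}\quad(m\le n).$$
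Hence $E_n\le CT_N^{-1/12}n^{-1/4}$, and
$$\rho_n/\sigma_n=\Gamma(\bar\kappa_n)+O(T_N^{-1/12}n^{-1/4}).$$
If $n\in Q_k$, then $|\bar\kappa_n-\kappa_k|\le C2^{-3k}$. Therefore (H$_n$) holds with $\bar\lambda_n=\Gamma(\bar\kappa_n)$.

By (22), the clock is uniformly small and tends to zero strongly. Lemma 4(ii) gives (15). □

The remaining case has a positive answer. The proof adapts the commutation argument of [15] to step sizes that may be unbounded.

**Theorem 3.** *Let $(S,P)$ be safe and proportional. Suppose that $\sup\tau_n<2$ and $\sum\phi_n\|x_n-x_{n-1}\|<\infty$. Then Algorithm 2 converges strongly on every linear problem. For the rule $S=P=(a+c)/(2(a+b))$, the limit belongs to $\Lambda$ whenever $\sum\tau_n=\infty$.*

**Proof.** Write $P=\lambda S$ on $O$, and put $L=G+\lambda M$. By (5), $L$ is cocoercive and $\ker L=\ker L^*=\Lambda$.

Put $y_n=\sigma_nGv_n+\rho_nMv_n$. Then $y_n=\hat\sigma_nLv_n$, where $\hat\sigma_n=\sigma_n$ if $Gv_n\ne0$ and $\hat\sigma_n=\rho_n/\lambda$ otherwise. When $Lv_n=0$, we instead set $\hat\sigma_n=\tau_n$. Safety and (5) give $\|y_n\|^2\le\tau_n\langle y_n,v_n\rangle$, so
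$$\|x_{n+1}\|^2\le\|v_n\|^2-(2-\tau_n)\langle y_n,v_n\rangle.$$
Since $\sum\|v_n-x_n\|<\infty$, the iterates are bounded, $\sum\|y_n\|^2<\infty$ and $\sum\hat\sigma_n\|Lv_n\|^2<\infty$.

If $\sum\hat\sigma_n<\infty$, then $\sum\|x_{n+1}-x_n\|<\infty$, and the sequence converges. Assume therefore that $\sum\hat\sigma_n=\infty$. Then $\liminf\|Lx_n\|=0$.

The component of $x_n$ in $\Lambda$ has summable increments, so it converges. Let $x_n'$ be the component in $\Lambda^\perp=\overline{\operatorname{ran}}\,L$. For $s\ge0$, the contraction $R_s=(I+sL)^{-1}$ commutes with $L$. Monotonicity of $L$ gives
$$\|R_sx_{n+1}'\|^2\le\|R_sx_n'\|^2+e_n,\qquad e_n=C\|v_n-x_n\|+\|y_n\|^2, \tag{23}$$
where $\{e_n\}$ is summable and independent of $s$. Since $x_n'=R_sx_n'+sR_sLx_n$,
$$\liminf_n\|x_n'\|^2\le\|R_sx_m'\|^2+\sum_{n\ge m}e_n.$$
The bound $\|R_sL\|\le2/s$ shows that $R_sx_m'\to0$ as $s\to\infty$. Letting $s\to\infty$ and then $m\to\infty$ gives $\liminf\|x_n'\|=0$. By (23) with $s=0$, $x_n'\to0$. Thus $x_n$ converges strongly to a point of $\Lambda$.

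For the stated rule, $\hat\sigma_n\ge\tau_n/(2\max\{1,\|B\|^2\})$, which proves the last claim. □

Together, the three theorems classify all rules.

**Corollary 1.** *(i) For every rule and every $\tau\in(0,2)$, Algorithm 1 with $\tau_n=\tau$ and $\phi_n=0$ fails to converge strongly on some linear problem. Unless the rule is constant, this can happen while the iterates converge weakly to the unique solution.*

*(ii) A safe rule makes Algorithm 2 converge strongly on all linear problems, for all starting points and all parameters allowed in Theorem 3, if and only if it is proportional.*

**Proof.** Only constant rules in (i) remain. Take $X_1=X_2=\mathbb R$, $H=1/2$ and $G=g\in(0,1)$ with $\tau Sg\ne1$. Then $x_{n+1}=(1-\tau PB^2/2)(1-\tau Sg)x_n$, which diverges for $x_1\ne0$ and large $B$. □

For the step sizes (3), we obtain two further corollaries.

**Corollary 2.** *Let $B$ be any noncompact bounded linear operator, and fix $\phi\in[0,1)$ and $\varepsilon\in(0,1)$. There are bounded linear monotone $A_1,A_2$ with $\Lambda=\{0\}$, and a point $x_0=x_1$, such that (2)–(3) satisfies (15) for every choice of parameters allowed in [7] with this $\phi$. In particular, Corollaries 2 and 3 of [7] are false, even for linear data and $F=I$.*

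**Proof.** Choose $d>0$ with $d^2\in\operatorname{sp}_{\rm ess}(BB^*)$. Since $P/S=c/a$, the points $(2,d^2,1)$ and $(1,d^2,1)$ form a switching pair. Apply Theorem 1. □

**Corollary 3.** *Let $B$ be noncompact and $\varepsilon,\zeta\in(0,1)$. Let $\xi_n,\zeta_n\in(0,1)$ satisfy $\xi_n=O(n^{-1/4})$ and $\zeta_n=\zeta+O(n^{-1/4})$, and put $\xi_0=0$. There are bounded linear data with $\Lambda=\{0\}$ and $F=I$, and a point $x_0=x_1$, for which scheme (4) with step sizes (3) satisfies*
$$(1-\varepsilon)\prod_{m<n}(1-\xi_m)\le\|x_n\|\le(1+\varepsilon)\prod_{m<n}(1-\xi_m)$$
*whenever $\sum\tau_n=\infty$ and $0\le\phi_n\le\varepsilon2^{-n-3}(1-\xi_{n-1})$. These iterates converge strongly if and only if $\sum\xi_n=\infty$.*

**Proof.** With $F=I$, (4) reads
$$x_{n+1}=(1-\xi_n)(u_n-\vartheta_n\zeta\rho_nMu_n),\qquad\vartheta_n=\frac{\zeta_n}{\zeta(1-\xi_n)}.$$
Define $\pi_0=\pi_1=1$, $\pi_n'=\pi_n+\phi_n(\pi_n-\pi_{n-1})$ and $\pi_{n+1}=(1-\xi_n)\pi_n'$. Induction gives $1-\varepsilon2^{-n-2}\le\pi_n'/\pi_n\le1$. Hence
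$$1-\varepsilon/4\le\pi_n\Big/\prod_{m<n}(1-\xi_m)\le1.$$
By scale invariance, $x_n/\pi_n$ follows Algorithm 1 for the rule $(a/(a+b),\ \zeta c/(a+b))$, with factors $\vartheta_n$ and inertial parameters $\phi_n\pi_{n-1}/\pi_n'\le1/2$. Apply Theorem 1 with $\phi=1/2$, tolerance $\varepsilon/2$ and the switching pair from Corollary 2. This gives the bounds and $x_n\rightharpoonup0$, from which the last claim follows. □

## 5. An Explicit Example

Take $r^0=(2,1,1)$ and $r^1=(1,1,1)$, so that $\lambda_0=1/2$ and $\lambda_1=1$ for the rule (3). For large $N$, let $Z$, $G_0$, $M_0$ and $x_0=x_1$ be given by (9), (16) and (17). Put $\mu_1=\mu_2=1$ and
$$X_1=X_2=Z,\qquad B=I,\qquad A_1=G_0(I-G_0)^{-1},\qquad A_2=M_0(I-M_0)^{-1}.$$
We take $\tau_n=1$. The statements below are proved rather than computed, since no finite-dimensional truncation can distinguish weak from strong convergence.

**Observations:**

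* By (19) and Lemma 5, the step sizes $(\sigma_n,\rho_n)$ in (3) approach $(2/3,1/3)$ on $Q_k$ for even $k$, and $(1/2,1/2)$ for odd $k$. The iterates satisfy (15).
* Freezing the step sizes at either pair and dropping the inertia gives a linear averaged iteration. It converges strongly to $0$ by [13].
* Algorithm 2 with the rule named in Theorem 3 also converges strongly to $0$ on these data, under that theorem's condition on the inertia.

Here the norm of $B$ is known exactly. The failure comes only from adapting the relative weight of the two residuals.

## 6. Conclusions

Among positive, locally Lipschitz, scale-invariant functions of the three residual norms, no choice of step sizes makes the sequential scheme of [7] strongly convergent on all linear problems. For the parallel scheme, the safe rules with this property are exactly the proportional ones. For the rule of [7] itself, norm convergence can fail with every noncompact $B$.

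The classification does not cover rules with memory or with safeguards that break scale invariance. Theorem 2 is proved only for constant relaxation without inertia. We do not know which compact operators $B$ admit a linear counterexample for (2)–(3).

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
3. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
4. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
5. Cui, H.; Wang, F. Iterative methods for the split common fixed point problem in Hilbert spaces. *Fixed Point Theory Appl.* **2014**, *2014*, 78.
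6. Wang, F. A new iterative method for the split common fixed point problem in Hilbert spaces. *Optimization* **2017**, *66*, 407–415.
7. Filali, D.; Dilshad, M.; Alyasi, L.S.M.; Akram, M. Inertial iterative algorithms for split variational inclusion and fixed point problems. *Axioms* **2023**, *12*, 848.
8. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
9. Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.* **1975**, *22*, 81–86.
10. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
11. Bauschke, H.H.; Tung, T.T. Cesàro means of firmly nonexpansive iterates need not converge strongly. *arXiv* **2026**, arXiv:2605.25491.
12. Bùi, M.N.; Luo, H.; Wang, X. The Douglas–Rachford algorithm for normal cones converges only weakly. *arXiv* **2026**, arXiv:2610.26147.
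13. Baillon, J.B.; Bruck, R.E.; Reich, S. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston J. Math.* **1978**, *4*, 1–9.
14. Bauschke, H.H.; Gao, Y. On a result by Baillon, Bruck, and Reich. *Vietnam J. Math.* **2025**, *53*, 893–900.
15. Bartz, S.; Bauschke, H.H.; Gao, Y. Baillon–Bruck–Reich revisited: Divergent-series parameters and strong convergence in the linear case. *arXiv* **2025**, arXiv:2512.22817.
16. Dao, M.N.; Tam, M.K.; Truong, T.D. Weak and strong convergence of a general splitting approach for monotone multioperator inclusions. *arXiv* **2026**, arXiv:2611.05884.
17. Paszkiewicz, A. The Amemiya–Ando conjecture falls. *arXiv* **2012**, arXiv:1203.3354.
18. Kopecká, E.; Müller, V. A product of three projections. *Studia Math.* **2014**, *223*, 175–186.
19. Kopecká, E.; Paszkiewicz, A. Strange products of projections. *arXiv* **2015**, arXiv:1508.05029.
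20. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
21. Attouch, H.; Cabot, A. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* **2018**, *28*, 849–874.
22. Combes, J.M.; Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* **1973**, *34*, 251–270.
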